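\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}

\title{Minimax Sample Complexity of Policy Space Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy space compression replaces a large family of policies by $K$ representatives whose state-action distributions cover the family in R\'enyi divergence. We study its cost in an unknown process with $S$ states, $A$ actions and effective horizon $H$, given a generative model. Molaei et al.\ consider estimating the distributions of $K$ given policies within exponentiated R\'enyi divergence $1+\eta$, and state a bound of order $S^3AH^2\ln(1/\delta)/\eta^2$. We show that the minimax number of samples is of order $\min\{K,SA\}\,SH\ln(S/\delta)/(\eta\ln S)$. We then treat the compression problem itself. Learning representatives whose covering radius in the true process is within a factor $1+\eps$ of optimal takes order $S^3A^2H\ln(SA/\delta)/\eps^3$ samples, in the worst case over $K$ and the family. The upper bounds need no assumption on the transition model, and the lower bounds match them up to universal constants in the parameter ranges we specify. The learned representatives use memory, and we prove that stationary ones can require exponentially many samples.
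\end{abstract}

\section{Introduction}

Reinforcement learning consumes large amounts of data, in part because the learner has so many policies to tell apart. Importance sampling reduces this cost by letting data from one policy evaluate another. Its variance is governed by the exponentiated $2$-R\'enyi divergence $D_2$, and online policy search methods exploit this to obtain regret guarantees \cite{papini}.

Mutti, Del Col and Restelli \cite{mutti} therefore proposed to compress a policy space into a few representatives, so that every policy is close in $D_2$ to one of them. Their algorithm takes the model as input. Molaei, Restelli, Metelli and Papini \cite{molaei} asked how many samples are needed when the model is unknown. They formalized the question as that of estimating the state-action distribution of each representative within $D_2\le\sigma_2$, with failure probability $\delta$. Their final bound is
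\begin{equation}\label{eq:old}
N\le \frac{\gamma^2\sigma_2(S-1)^2S^2A}{2(1-\gamma)^2(\sigma_2-1)^2(S-2)}\ln\frac2\delta .
\end{equation}
It is obtained by converting a total variation threshold into a R\'enyi threshold. Total variation does not control $D_2$ near the boundary of the simplex, so we work with $D_2$ directly.

Other work addresses parts of the question. Reward-free exploration \cite{jin,menard,lycf} gives additive guarantees on values, which correspond to total variation. For a single covering policy in episodic problems, Amortila, Foster and Krishnamurthy \cite{amortila} bound a regularized form of $D_2$ in terms of a coverability coefficient. Chen, Pacchiano and Paschalidis \cite{chen} approximate the optimum within a constant factor after discarding rarely visited pairs. For independent samples, Louati \cite{louati} found the high-probability minimax rate with the estimate in the denominator of $D_2$, where the confidence term is $\sqrt S\ln(1/\delta)$ for small errors. In \cite{molaei} the true distribution is in the denominator, and the confidence term turns out to be $S\ln(1/\delta)/\ln S$. We know of no earlier minimax rate for that problem or for the compression problem.

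Our goal is to determine both. Write $H=1/(1-\gamma)$. For the problem of \cite{molaei}, we replace \eqref{eq:old} by
\[
O\!\left(\min\{K,SA\}\;SH\,\frac{\sigma_2}{\sigma_2-1}\cdot\frac{\ln(S/\delta)}{\ln S}\right).
\]
For $\gamma\ge1/2$ and $\sigma_2\le2$, this saves a factor of order at least $SH/(\sigma_2-1)$. Accurate estimates do not by themselves give a good compression, because $D_2$ has no triangle inequality. We show that a compression within a factor $1+\eps$ of optimal can be learned from
\[
O\!\left(\frac{S^3A^2H}{\eps^3}\ln\frac{SA}{\delta}\right)
\]
samples, for every $K$ and every policy space. When $S$ and $H/\ln S$ exceed a universal constant, the first rate is optimal for all $K$ and $\sigma_2\le1.01$. The second is then optimal in the worst case over $K$ and the policy space, for $\eps$ between $(SA)^{-1/2}$ and a small constant.

Section~\ref{s:problem} defines the two problems. Section~\ref{s:range} describes the range of attainable radii and shows why learned representatives need memory. Section~\ref{s:tv} treats total variation as a baseline. Sections~\ref{s:est} and~\ref{s:comp} prove the two rates.

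\section{Preliminaries}

Throughout, $C,C_0,c_0$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are positive and universal.

\subsection{Controlled Markov Processes}

We consider $S\ge2$ states, $A\ge2$ actions, a known initial distribution $\mu$, a known discount $\gamma\in(0,1)$, and an unknown kernel $P(s'|x)$, where $x=(s,a)$. A policy may use memory and internal randomness unless it is called stationary.

We also use substochastic kernels $U$, under which the process is killed with the missing probability. The state-action distribution of $\pi$ is
\[
d_U^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Prob_U^\pi(x_t=x).
\]
It has mass at most one and is nondecreasing in the entries of $U$. We write $d^\pi_{U,s}$ when the process starts at $s$. Equivalently, $d_P^\pi$ is the law of $x_T$ for an independent time $T$ with $\Prob(T=t)=(1-\gamma)\gamma^t$. This time satisfies $\E T\le H$ and $\E[T(T-1)]\le2H^2$.

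The set $\mathcal D(U)$ of all $d^\pi_U$ is a compact convex polytope, and each of its points is realized by a stationary policy. This is \cite[Section 6.9]{puterman}, applied after adding an absorbing state for the killed mass.

\subsection{R\'enyi Divergence}

For nonnegative vectors let $D_2(p\|q)=\sum_xp(x)^2/q(x)$, with $0/0=0$ and $a/0=\infty$ for $a>0$. For probability vectors, $D_2(p\|q)-1=\sum_x(p(x)-q(x))^2/q(x)$. Cauchy--Schwarz gives
\begin{equation}\label{eq:sub}
D_2\Big(\sum_ip_i\,\Big\|\sum_iq_i\Big)\le\sum_iD_2(p_i\|q_i).
\end{equation}
It also shows that merging coordinates cannot increase $D_2$.

\subsection{Concentration Bounds}

Let $N_1,\dots,N_S$ be the counts of $n$ independent samples from $p$, and let $\bar p_i=N_i/n$.

\begin{lemma}[\cite{agrawal,okamoto,joag}]\label{l:conc}
\leavevmode
\begin{enumerate}
\item[(a)] $\E e^{n\KL(\bar p\|p)/2}\le2^{S-1}$. Hence, with probability at least $1-e^{-L}$,
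\[
\sum_i(\sqrt{\bar p_i}-\sqrt{p_i})^2\le\KL(\bar p\|p)\le2(S+L)/n.
\]
\item[(b)] $\Prob(|\sqrt{\bar p_i}-\sqrt{p_i}|>b)\le2e^{-nb^2}$, and $\Prob(N_i\ge j)\le(enp_i/j)^j$ for real $j\ge np_i$.
\item[(c)] $\E\prod_i\phi_i(N_i)\le\prod_i\E\phi_i(N_i)$ for nonnegative nondecreasing functions $\phi_i$.
\end{enumerate}
\end{lemma}

\section{Problem Formulation}\label{s:problem}

A learner makes at most $N$ adaptively chosen queries. A query at $x$ returns an independent draw from $P(\cdot|x)$. Every guarantee must hold for all $P$.

In the \emph{estimation problem} of \cite{molaei}, stationary policies $\pi_1,\dots,\pi_K$ are given. The learner returns probability vectors $\hat d_k$ such that
\begin{equation}\label{eq:est}
\Prob\big(D_2(\hat d_k\|d_P^{\pi_k})>\sigma_2\big)\le\delta\qquad\text{for each }k.
\end{equation}
In the \emph{simultaneous} version, all $K$ estimates must be accurate on one event of probability at least $1-\delta$.

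In the \emph{compression problem}, we are given $K$ and an arbitrary nonempty set $\Theta$ of stationary policies, called targets. Define the covering radius and its optimum by
\[
R_U(\pi_1,\dots,\pi_K)=\sup_{\theta\in\Theta}\min_kD_2(d_U^\theta\|d_U^{\pi_k}),
\qquad
\sigma_K^*(U)=\inf_{\pi_1,\dots,\pi_K}R_U(\pi_1,\dots,\pi_K).
\]
The learner returns $K$ policies that satisfy $R_P\le(1+\eps)\sigma^*_K(P)$ with probability at least $1-\delta$. The infimum is over all policies, so this guarantee also holds against the best $K$ representatives inside $\Theta$. As in \cite{molaei}, we count only samples and leave optimization in an estimated model to an oracle.

\section{Range of the Covering Radius}\label{s:range}

\subsection{Geometry of the Problem}

Every model has a single policy of radius at most $SA$. The argument is that of Kiefer and Wolfowitz \cite{kw}, and it was used for state-action distributions in \cite{lycf}.

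\begin{lemma}\label{l:design}
For every substochastic $U$ and every initial distribution, there is $\nu\in\mathcal D(U)$ with $\sum_xp(x)/\nu(x)\le SA$ for all $p\in\mathcal D(U)$. In particular, $\nu\ge p/(SA)$ and $D_2(p\|\nu)\le SA$.
\end{lemma}

\begin{proof}
Let $\nu$ maximize $\sum_x\ln\nu(x)$ over $\mathcal D(U)$, summing over the pairs that some policy reaches. The maximum is finite by convexity. The derivative towards $p$ is $\sum_x(p(x)/\nu(x)-1)$, and it is nonpositive.
\end{proof}

We call a stationary policy that realizes $\nu$ a \emph{design}. The lemma gives $1\le\sigma^*_K(P)\le SA$.

\subsection{The Need for Memory}

Although a stationary design always exists, a learner can need exponentially many samples to find any stationary policy of polynomial radius.

\begin{proposition}\label{p:memory}
Let $\gamma=4/5$, $S\ge5$, $K=1$, and let $\Theta$ contain all stationary policies. There is a $\mu$ with the following property. For every learner that makes $N\ge1$ queries and returns a stationary policy, there is a $P$ under which $R_P\ge1.08^{S-3}/(5N)$ with probability at least $3/8$.
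\end{proposition}

\begin{proof}
Put $J=S-3$ and take a line $0,1,\dots,J+1$ with absorbing ends. Action $1$ moves right and the other actions move left. The remaining state is initial. It loops with probability $1-\tau$, where $\tau=1/(4N)$. Otherwise it moves to state $1$ in the first model and to state $J$ in the second. The expected discount factor at the time of entering the line is some $u\ge\gamma\tau=1/(5N)$.

Fix a stationary policy that moves right from $i$ with probability $r_i$. Starting from $i$, let $a_i$ and $b_i$ be the expected discount factors at the first visits to $i+1$ and $i-1$. Then $a_i=\gamma r_i+\gamma(1-r_i)a_{i-1}a_i$, with $a_0=0$ and $a_{i-1}\le\gamma$. The symmetric statement holds for $b_i$. Hence
\[
a_ib_i\le\frac{\gamma r_i}{1-\gamma^2(1-r_i)}\cdot\frac{\gamma(1-r_i)}{1-\gamma^2r_i}
=\frac{\gamma^2r_i(1-r_i)}{1-\gamma^2+\gamma^4r_i(1-r_i)}\le\frac{\gamma^2}{(2-\gamma^2)^2}.
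\]
In the first model, always moving right puts mass $u\gamma^J$ on $J+1$, and our policy puts mass $u\prod_ia_i$ there. Its radius is thus at least $u\gamma^{2J}/\prod_ia_i$. In the second model its radius is at least $u\gamma^{2J}/\prod_ib_i$. The larger of the two is at least $u(\gamma(2-\gamma^2))^J\ge1.08^Ju$.

Run the learner with $\tau=0$. For one of the two models, its output has such a large radius with probability at least $1/2$. The run in that model can be coupled to coincide with this run on an independent event of probability $(1-\tau)^N\ge3/4$.
\end{proof}

\section{Analysis using Total Variation}\label{s:tv}

The following baseline uses a standard argument, and its order is familiar from reward-free exploration \cite{jin,menard}. It removes a factor $H$ from the corresponding bound in \cite{molaei}.

\begin{proposition}
Let $\hat P$ be the empirical kernel from $n\ge H(S+\ln(SA/\delta))/\sigma_{TV}^2$ samples per pair. With probability at least $1-\delta$, every policy satisfies $D_{TV}(d^\pi_{\hat P},d^\pi_P)\le\sigma_{TV}$.
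\end{proposition}

\begin{proof}
By Lemma~\ref{l:conc}(a) and a union bound, every row satisfies $\KL(\hat P(\cdot|x)\|P(\cdot|x))\le2\sigma_{TV}^2/H$. By the chain rule, the laws of the trajectory up to time $T$ have divergence at most $2\sigma_{TV}^2$. Data processing and Pinsker's inequality finish the proof.
\end{proof}

By the triangle inequality, an optimal total variation compression for $\hat P$ is within $4\sigma_{TV}$ of optimal for $P$. For $D_2$, estimation and compression need separate analyses.

\section{Estimation using R\'enyi Divergence}\label{s:est}

\subsection{Upper Bound to the Number of Samples}

The empirical distribution cannot give logarithmic dependence on $1/\delta$. For $\delta\le1/4$, a symbol of probability $2\delta/n$ appears with probability more than $\delta$, and then contributes at least $1/(8n\delta)$ to $D_2-1$. We therefore discard small counts. Put
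\[
\Lambda(\delta)=\left\lceil4+\frac{\ln(3/\delta)}{\ln S}\right\rceil .
\]
Let $\hat p$ be the normalization of $\tilde p_i=\bar p_i\ind\{N_i\ge\Lambda(\delta)\}$, chosen arbitrarily if $\tilde p=0$.

\begin{lemma}\label{l:iid}
If $\xi:=75S\Lambda(\delta)/n<1$, then $D_2(\hat p\|p)\le1/(1-\xi)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(\delta)$ and $m_i=np_i$, and omit symbols with $p_i=0$. The retained counts that greatly exceed their means are measured by
\[
Y_i=\frac{N_i^2}{e^2\Lambda m_i}\,\ind\{N_i\ge\max(\Lambda,e^2m_i)\}.
\]
We claim that $\Prob(Y_i>y)\le y^{-\Lambda}$ for $y\ge1$. The event implies $N_i\ge j:=\max\{\Lambda,e^2m_i,e\sqrt{\Lambda ym_i}\}$. Moreover, $em_i/j\le\min\{1/e,\ j/(e\Lambda y)\}$. If $j\ge\Lambda y$, Lemma~\ref{l:conc}(b) gives the bound $e^{-\Lambda y}\le y^{-\Lambda}$. Otherwise it gives $(j/(e\Lambda y))^j$. This decreases in $j$ on $[\Lambda,\Lambda y]$, so it is at most $(ey)^{-\Lambda}$. The claim follows.

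Thus $\max_iY_i\le S$ except with probability $S^{1-\Lambda}\le\delta/3$. Let $t=\Lambda\ln S/(2S)$. For $e\le y\le S$ we have $ty\le(\Lambda/2)\ln y$, and so
\[
\E e^{t\min(Y_i,S)}=1+\int_0^Ste^{ty}\,\Prob(Y_i>y)\,dy\le e^{et}+t\int_e^\infty y^{-\Lambda/2}dy\le e^{4t}.
\]
Each $Y_i$ is nondecreasing in $N_i$. Lemma~\ref{l:conc}(c) and Markov's inequality give
\[
\Prob\Big(\sum_i\min(Y_i,S)>6S\Big)\le e^{-2tS}=S^{-\Lambda}\le\delta/3 .
\]
Also $S+\ln(3/\delta)\le S\Lambda$. Together with Lemma~\ref{l:conc}(a), we obtain with probability at least $1-\delta$
\[
\sum_iY_i\le6S,\qquad \sum_ih_i\le2S\Lambda,\qquad\text{where }h_i=(\sqrt{N_i}-\sqrt{m_i})^2 .
\]

Consider the term $(n\tilde p_i-m_i)^2/m_i$. For a discarded symbol it equals $m_i\le2\Lambda+2h_i$. For a retained symbol with $N_i<e^2m_i$ it is at most $(1+e)^2h_i\le14h_i$. For any other symbol it is at most $e^2\Lambda Y_i$. Summing,
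\[
\sum_i\frac{(\tilde p_i-p_i)^2}{p_i}\le\frac{(2+28+6e^2)S\Lambda}{n}\le\xi<1 .
\]
In particular $a=\sum_i\tilde p_i>0$. The left side equals $a^2D_2(\hat p\|p)-2a+1$, which is at least $1-1/D_2(\hat p\|p)$.
\end{proof}

\begin{theorem}\label{t:estup}
Let $\sigma_2>1$, $\delta\le1/2$ and $M=\min\{K,SA\}$. Problem \eqref{eq:est} can be solved with
\[
N\le C\,MSH\,\frac{\sigma_2}{\sigma_2-1}\cdot\frac{\ln(S/\delta)}{\ln S}.
\]
The simultaneous version obeys the same bound with $\delta/M$ in place of $\delta$. With $M=SA$, it can be made to hold for all policies at once.
\end{theorem}

\begin{proof}
Running $\pi_k$ until time $T$ yields a sample from its state distribution. Take $n=\lceil75S\Lambda(\delta/2)\sigma_2/(\sigma_2-1)\rceil$ such samples, apply Lemma~\ref{l:iid} at level $\delta/2$, and multiply the estimate by $\pi_k(a|s)$. The last step leaves $D_2$ unchanged. We abort if the runs need more than $n'=\lceil2nH\rceil$ transitions. This has probability at most $\Prob(\mathrm{Bin}(n',1/H)<n)\le e^{-n/4}\le\delta/2$.

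Treating the policies separately costs $Kn'$ queries. Alternatively, store $n'$ samples for each pair and simulate each policy by reading these lists from the beginning, as in trajectory synthesis \cite{dann}. This costs $SAn'$ queries and preserves the law of each estimate. We have proved the first claim, and a union bound gives the second when $K<SA$.

For $M=SA$, apply Lemma~\ref{l:iid} to every row of $P$ at level $\delta/(SA)$, with $\lceil75SH\Lambda(\delta/(SA))\sigma_2/(\sigma_2-1)\rceil$ samples per row. With probability at least $1-\delta$, every row of the resulting kernel $\tilde P$ has divergence at most $1/(1-\xi)$, where $H\xi\le1-1/\sigma_2$. By induction, under any policy the laws of a trajectory with $t$ transitions have divergence at most $(1-\xi)^{-t}$. By \eqref{eq:sub},
\[
D_2(d^\pi_{\tilde P}\|d^\pi_P)\le\sum_{t\ge0}\frac{(1-\gamma)\gamma^t}{(1-\xi)^t}=\frac{1-\xi}{1-H\xi}\le\sigma_2 .\qedhere
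\]
\end{proof}

\subsection{Lower Bound to the Number of Samples}\label{s:estlow}

Both of our minimax lower bounds reduce to one game. There are $n$ blocks of $B$ cells. Independently, each block is \emph{clean} with probability $1/2$, and otherwise has one uniformly random \emph{marked} cell. Probing a marked cell produces a click with probability $1-\beta$, where $0<\beta<1$. Other cells never click. A player probes adaptively and outputs a set $\mathcal O$ of cells. It wins if $\mathcal O$ contains no marked cell and omits at most $nB/4$ cells of clean blocks.

\begin{lemma}\label{l:game}
Let $\delta\le1/8$. If a player wins with probability at least $1-\delta$ and makes at most $\bar N$ probes in expectation, then
\[
\bar N\ge\frac{nB\,\ln(n/(128\delta))}{64\ln(1/\beta)}.
\]
\end{lemma}

\begin{proof}
At least half of the blocks are clean with probability at least $1/2$. Hence, with probability at least $1/2-1/8-1/8$, the transcript has at most $8\bar N$ probes and $\mathcal O$ contains at least $nB/4$ cells of blocks that never clicked. Fix such a transcript, including the player's randomness. At least $nB/8$ of those cells were probed at most $j=64\bar N/(nB)$ times.

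The likelihood factorizes, so the blocks are independent given the transcript. In a block without clicks, a cell probed at most $j$ times is marked with posterior probability at least $\beta^j/(2B)$. These events are disjoint within a block. Therefore $\mathcal O$ contains a marked cell with posterior probability at least $1-e^{-u}$, where $u=n\beta^j/16$. It follows that $1-e^{-u}\le4\delta\le1/2$. Thus $u\le8\delta$, which is the claim.
\end{proof}

The constructions use the familiar routing trees \cite{jin} and slow self-loops \cite{azar}. Let $J=2^\ell$ be the largest power of two not exceeding $S/8$. A \emph{tree} is a complete binary tree with $J$ leaves. At an internal node, action $1$ leads to the first child and all other actions lead to the second. One tree is called the \emph{gate tree}, and the $JA$ state-action pairs at its leaves are the \emph{gates}. Unused states are unreachable. The assumptions below ensure $\gamma^{\ell+1}\ge1-(\ell+1)/H\ge1/2$.

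\begin{theorem}\label{t:estlow}
Let $S\ge C_0$, $H\ge C_0\ln S$, $1<\sigma_2\le1.01$ and $\delta\le1/8$. For every $K$ there are $\mu$ and $K$ policies such that any learner satisfying \eqref{eq:est} needs
\[
N\ge c_0\,\frac{MSH}{\sigma_2-1}\cdot\frac{\ln(S/\delta)}{\ln S},\qquad M=\min\{K,SA\}.
\]
For the simultaneous version, $\delta$ can be replaced by $\delta/M$.
\end{theorem}

\begin{proof}
Start at the root of a gate tree and add absorbing states $0,1,\dots,J$. Select $m=\min\{K,JA\}$ gates and let the other gates loop. For each selected gate $x$, include the policy that goes to $x$ and repeats its action. Any remaining policies are arbitrary.

Each cell $(x,j)$, with $1\le j\le J$, forms its own block. Put $\beta=1/J$ and $w=100(\sigma_2-1)\le1$. The transition at $x$ loops with probability $\gamma$ and moves to $0$ with probability $(1-w)/H$. With the remaining probability $w/H$ it probes $(x,j)$ for a uniform $j$. It then moves to $0$ on a click and to $j$ otherwise.

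Let $\kappa=\gamma^{\ell+1}/(1+\gamma)\ge1/4$. The policy of gate $x$ puts mass $\kappa w/J$ on state $j$ if $(x,j)$ is unmarked, and mass $\kappa w/J^2$ if it is marked. Place $(x,j)$ in $\mathcal O$ when the estimated mass is at least $\kappa w/(2J)$. One marked cell in $\mathcal O$ contributes at least
\[
\frac{(\kappa w/(4J))^2}{\kappa w/J^2}=\frac{\kappa w}{16}>\sigma_2-1
\]
to $D_2-1$. Each omitted unmarked cell contributes at least $\kappa w/(4J)$. An accurate estimate thus includes no marked cell of its gate and omits at most $J/4$ unmarked ones.

For the simultaneous version, apply Lemma~\ref{l:game} with $n=mJ$, $B=1$ and $\bar N=Nw/H$. For \eqref{eq:est}, some gate receives at most $N/m$ queries in expectation under the prior. Apply the lemma to its $J$ cells with $\bar N=Nw/(mH)$, letting the player simulate the other gates.
\end{proof}

\section{Compression using R\'enyi Divergence}\label{s:comp}

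A rarely observed transition can harm a compression in two ways. A representative may rely on it although it is less likely than it appears. Also, a target may use it to enter a region that the representative covers badly. We address the first danger by lowering small estimates, and the second by restarting exploration after rare transitions.

\subsection{The Learning Procedure}

Fix $\eps\le1/10$ and put
\begin{equation}\label{eq:par}
Z=\frac{SA}{\eps},\qquad b^2=\frac{\eps^2}{100\,HSZ},\qquad n=\left\lceil\frac{\ln(2S^2A/\delta)}{b^2}\right\rceil .
\end{equation}
Operations on kernels below are entrywise.
\begin{enumerate}
\item Form the empirical kernel $\hat P$ from $n$ samples per pair. Call an entry \emph{light} if $\sqrt{\hat P}\le5b/\eps$, and \emph{heavy} otherwise. Let $Q=(\sqrt{\hat P}-2b)_+^2$ on light entries and $Q=\hat P$ on heavy entries.
\item Obtain from the oracle $K$ policies with $R_Q\le\sigma^*_K(Q)+\eps$. Let $\omega_\mu$ and $\omega_s$ be designs for $Q$ started from $\mu$ and from each state $s$. Let $\pi_k$ choose, at time $0$, to follow $\omega_\mu$ with probability $\eps$ and the $k$-th oracle policy otherwise.
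\item Let $\zeta=0$ on heavy entries. On light entries let $\zeta=1$ if $Q=0$, and $\zeta=1-Q/(\sqrt{\hat P}-b)^2$ otherwise. Return the policies $\bar\pi_k$ defined as follows. Begin with $\pi_k$. After every transition from $x$ to $s'$, with probability $\zeta(s'|x)$, \emph{restart} by replacing the current policy with $\omega_{s'}$.
\end{enumerate}
Separating well-sampled from poorly sampled parts of a model goes back to \cite{kearns}. Multiplicative comparisons between models with entrywise close kernels appear in \cite{lwy,zjd}.

\subsection{Upper Bound to the Number of Samples}

By Lemma~\ref{l:conc}(b), with probability at least $1-\delta$ all entries satisfy $|\sqrt{\hat P}-\sqrt P|\le b$. We work on this event. The analysis passes through the kernel $P^-$ that equals $Q$ on light entries and $P$ on heavy entries. Put $\Delta=P-P^-$.

On light entries, $\sqrt P\le6b/\eps$ and $0\le\sqrt P-\sqrt Q\le3b$. Hence $0\le\Delta\le6b\sqrt P$, and every row satisfies
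\begin{equation}\label{eq:rows}
\sum_{s'}\frac{\Delta^2}{P}\le36Sb^2,\qquad\sum_{s'}\Delta\le\frac{36Sb^2}{\eps}.
\end{equation}
The first lemma shows that removing $\Delta$ barely increases the optimal radius.

\begin{lemma}\label{l:repair}
For every policy $\pi$ there is a policy $\pi'$ such that, for all $\theta\in\Theta$,
\[
d^{\pi'}_{P^-}\ge\frac{d^\theta_{P^-}}{2Z},\qquad
D_2(d^\theta_{P^-}\|d^{\pi'}_{P^-})\le(1+2\eps)\big(D_2(d^\theta_P\|d^\pi_P)+\eps\big).
\]
\end{lemma}

\begin{proof}
Let $q=d^\pi_P$ and $g=q-d^\pi_{P^-}$, so that $0\le g\le q$. Run $\pi$ under $P$ and let $z_t\in[0,1]$ be the value of $\Delta/P$ at transition $t$. Then
\[
g(x)=\E\Big[\Big(1-\prod_{t<T}(1-z_t)\Big)\ind\{x_T=x\}\Big]\le\E\Big[\ind\{x_T=x\}\sum_{t<T}z_t\Big].
\]
The two sums in \eqref{eq:rows} bound the conditional expectations of $z_t^2$ and $z_t$ given the past. Cauchy--Schwarz and \eqref{eq:par} now give
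\[
\sum_x\frac{g(x)^2}{q(x)}\le\E\Big(\sum_{t<T}z_t\Big)^2\le36HSb^2+2\Big(\frac{36HSb^2}{\eps}\Big)^2\le\frac{\eps^2}{Z}=:\tau .
\]

Choose weights $\beta_x\ge g(x)^2/(\tau q(x))$ that sum to one. Let $r=\sum_x\beta_xr_x$, where $r_x\in\mathcal D(P^-)$ maximizes coordinate $x$. Let $\nu$ be given by Lemma~\ref{l:design} for $P^-$. By convexity there is a policy $\pi'$ with
\[
d^{\pi'}_{P^-}=\frac{q-g+\eps\nu+\eps r}{1+2\eps}.
\]
The term $\eps\nu$ gives the first claim.

For the second, let $p=d^\theta_{P^-}\le d^\theta_P$ and $\bar q=q+\eps\nu$. We may assume that $q>0$ wherever $p>0$. At such coordinates $r\ge pg^2/(\tau q)$. Split $p=p(\bar q-g)/\bar q+pg/\bar q$ and apply \eqref{eq:sub} coordinatewise:
\[
\frac{p^2}{\bar q-g+\eps r}\le\frac{p^2(\bar q-g)}{\bar q^2}+\frac{p^2g^2}{\bar q^2\eps r}
\le\frac{p^2}{q}+\frac{\tau pq}{\eps\bar q^2}\le\frac{p^2}{q}+\frac{\tau}{\eps^2}\,\frac{p}{\nu}.
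\]
The last term sums to at most $\tau SA/\eps^2=\eps$.
\end{proof}

Next we compare $P^-$ with the known kernel $Q$. Their relative errors are small and nearly cancel within each row, which keeps the dependence on $H$ linear.

\begin{lemma}\label{l:transfer}
Let $(U,V)$ be $(Q,P^-)$ or $(P^-,Q)$, with any initial distribution. If $d_V^\pi\ge d_V^\theta/(2Z)$, then
\[
D_2(d_U^\theta\|d_U^\pi)\le e^{20\eps}D_2(d_V^\theta\|d_V^\pi)+3\eps .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\eps^{-1}\ln Z$, and note that $Z\ge40$ and $\lambda\ge8$. The two kernels agree on light entries. On heavy entries $|\sqrt{P/\hat P}-1|\le\eps/5$. There we have $|\ln(U/V)|\le\eps/2$, so $(U/V)^\lambda\le\sqrt Z$, and also $(U-V)^2/V\le5b^2$. Since $P$ and $\hat P$ are stochastic, each row satisfies
\[
\Big|\sum_{s'}(U-V)\Big|=\Big|\sum_{\text{light }s'}(\hat P-P)\Big|\le\frac{11Sb^2}{\eps}.
\]
Taylor's theorem gives $y^\lambda\le1+\lambda(y-1)+\lambda^2(y-1)^2\max(1,y)^\lambda$ for $y>0$. Summing over the common support of a row,
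\[
\sum_{s'}V\Big(\frac UV\Big)^\lambda\le1+16\lambda^2\sqrt Z\,Sb^2=1+\frac{0.16\ln^2Z}{H\sqrt Z}\le1+\frac1{2H}.
\]
For any policy, the likelihood ratio of the trajectory up to time $T$ therefore has $\lambda$-th moment under $V$ at most $\sum_t(1-\gamma)\gamma^t(1+\frac1{2H})^t\le2$, where killed trajectories count as zero. H\"older's inequality yields
\begin{equation}\label{eq:holder}
d_U(x)\le2^{1/\lambda}d_V(x)^{1-1/\lambda}
\end{equation}
for every policy and every pair. The same holds with $U$ and $V$ exchanged.

Fix $x$. Let $p,q$ be the masses of $\theta,\pi$ at $x$ under $V$, and let $p',q'$ be their masses under $U$. If $p=0$ then $p'=0$. Otherwise, the two directions of \eqref{eq:holder} give $p'\le p(2/p)^{1/\lambda}$ and $q'\ge q(q/2)^{1/(\lambda-1)}\ge q(q/2)^{2/\lambda}$. Using $q\ge p/(2Z)$,
\[
\frac{p'^2}{q'}\le\frac{p^2}{q}\Big(\frac{8Z}{p^2}\Big)^{2/\lambda}\le\frac{p^2}{q}\Big(\frac Zp\Big)^{4/\lambda}.
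\]
If $p\ge Z^{-4}$, this is at most $e^{20\eps}p^2/q$. If $p<Z^{-4}$, it is at most $2Ze^{4\eps}\sqrt p\le3/Z$. Now sum over the $SA=\eps Z$ pairs.
\end{proof}

Finally, the restarts cover the trajectories that $P^-$ leaves out.

\begin{lemma}\label{l:restart}
For all $\theta\in\Theta$ and all $k$,
\[
D_2(d_P^\theta\|d_P^{\bar\pi_k})\le\frac{1}{1-\eps}\,D_2(d_{P^-}^\theta\|d_{P^-}^{\pi_k}).
\]
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{eq:thin}
(1-\zeta)P\ge P^-,\qquad\zeta P\ge\Delta/3 .
\end{equation}
Both are immediate on heavy entries and where $Q=0$. On the other entries $y=\sqrt{\hat P}/b>2$ and $(y-1)^2\le P/b^2\le(y+1)^2$. The lower bound on $P$ gives the first inequality. For the second,
\[
\frac\Delta P\le1-\frac{(y-2)^2}{(y+1)^2}=\frac{3(2y-1)}{(y+1)^2}\le\frac{3(2y-3)}{(y-1)^2}=3\zeta .
\]
The last inequality reduces to $6y^2-8y-2\ge0$, which holds for $y\ge2$.

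Let $p_0=d^\theta_{P^-}$ and $q_0=d^{\pi_k}_{P^-}$, and define
\[
p_{i+1}=\gamma H\sum_{x,s}p_i(x)\Delta(s|x)\,d^\theta_{P^-,s},\qquad
q_{i+1}=\frac{\gamma H}3\sum_{x,s}q_i(x)\Delta(s|x)\,d^{\omega_s}_{P^-,s}.
\]
Expand each transition as $P=P^-+\Delta$. Since $\theta$ is stationary, $p_i$ collects the terms with $i$ factors $\Delta$, so $d_P^\theta=\sum_ip_i$. By \eqref{eq:thin}, the part of $d_P^{\bar\pi_k}$ with exactly $i$ restarts is at least $q_i$.

Lemmas~\ref{l:design} and~\ref{l:transfer} give $D_2(d^\theta_{P^-,s}\|d^{\omega_s}_{P^-,s})\le e^2SA+3\eps\le8SA$ for every $s$. Applying \eqref{eq:sub} to the sums over $(x,s)$, and then \eqref{eq:rows},
\[
D_2(p_{i+1}\|q_{i+1})\le3H\cdot\frac{36Sb^2}{\eps}\cdot8SA\cdot D_2(p_i\|q_i)=8.64\,\eps^2D_2(p_i\|q_i)\le\eps D_2(p_i\|q_i).
\]
One more application of \eqref{eq:sub}, to the sum over $i$, completes the proof.
\end{proof}

\begin{theorem}\label{t:compup}
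For all $\Theta$, $K$, $\mu$, $\gamma$ and all $\eps,\delta\in(0,1)$, there is a learner that uses
\[
N\le C\,\frac{S^3A^2H}{\eps^3}\ln\frac{SA}\delta
\]
queries and one oracle call, and returns $K$ policies with $R_P\le(1+\eps)\sigma^*_K(P)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $\eps\le1/10$ and $\sigma=\sigma^*_K(P)\ge1$. Take $K$ policies with $R_P\le\sigma+\eps$. Applying Lemma~\ref{l:repair} and then Lemma~\ref{l:transfer} to each gives $\sigma^*_K(Q)\le(1+O(\eps))\sigma$.

The mixing in Step 2 increases $R_Q$ by a factor at most $1/(1-\eps)$. It also ensures $d_Q^{\pi_k}\ge d_Q^\theta/Z$ for every $\theta$. So Lemma~\ref{l:transfer} applies in the other direction and gives $R_{P^-}(\pi_1,\dots,\pi_K)\le(1+O(\eps))\sigma$. By Lemma~\ref{l:restart}, $R_P(\bar\pi_1,\dots,\bar\pi_K)\le(1+O(\eps))\sigma$.

The procedure uses $SAn$ queries. Dividing $\eps$ by a universal constant proves the theorem.
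\end{proof}

\subsection{Lower Bound to the Number of Samples}

In the hard instances, very rare transitions supply a representative with coverage that would otherwise be expensive. A near-optimal representative must rely on most of these transitions, so the learner must verify that none of those it relies on is weaker than the rest.

\begin{theorem}\label{t:complow}
Let $S\ge C_0$, $H\ge C_0\ln S$, $(SA)^{-1/2}\le\eps\le c_0$ and $\delta\le1/8$. There are $\mu$, a finite $\Theta$ and $K\le SA$ for which every learner solving the compression problem needs
\[
N\ge c_0\,\frac{S^3A^2H}{\eps^3}\ln\frac{SA}\delta .
\]
This holds even if it returns policies with arbitrary memory.
\end{theorem}

\begin{proof}
Take $J=2^\ell$ as in Section~\ref{s:estlow}, and let $K=m=JA$ and $f=10^{-4}$. Let $\xi$ be a small universal constant fixed below. The constants in $O(\cdot)$ do not depend on $\xi$. Put
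\[
c=\frac\eps\xi,\qquad w=\frac{4f}m,\qquad\tau=\frac w{\gamma^{\ell+1}},\qquad\kappa=\frac{\gamma^\ell}2\ge\frac14,\qquad z=\frac{c^3w}{\gamma H\kappa J}.
\]
We choose $c_0$ and $C_0$ so that $c\le\xi$, $J\ge1/\xi$ and $H\ge1/\xi^2$. The lower bound on $\eps$ gives $w\le\tau=O(\xi^2c^2)$. Also $\tau J\le4f$.

\smallskip\noindent\emph{The process.}
There are a gate tree, a left tree, a right tree, a fork and a sink. The sink and the leaves of the left and right trees are absorbing. The initial distribution puts $1/2$ on the gate root, $\tau$ on the fork and $1/2-\tau$ on the sink. At the fork, action $1$ leads to the left root. Every other action leads to the right root with probability $c^2$, and otherwise to the sink.

Each gate $x$ is a block with cells $(x,j)$, where $j$ ranges over the right leaves. Let $\beta=1/2$. With probability $Jz$, the transition at $x$ probes $(x,j)$ for a uniform $j$ and moves to $j$ if there is no click. In all other cases it loops. Thus $x$ \emph{leaks} to $j$ with probability $z_{xj}$, which is $z/2$ for a marked cell and $z$ otherwise.

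There is one target for each gate $x$, each pair $x_L$ at a left leaf, and each pair $(j,a)$ at a right leaf. It routes to these pairs using actions $1$ and $2$, and repeats their actions. At the fork it plays actions $1$ and $2$ with equal probability. It plays uniformly at the other right leaves, and plays action $1$ elsewhere. The targets with gate $x$ form \emph{group} $x$.

For any policy with distribution $q$, let $\alpha$ be its probability of not playing action $1$ at the fork. Write its mass at right leaf $j$ as $c^2w(v_j+u_j)/J$, where $v_j$ accounts for trajectories from the fork and $u_j$ for leaks. The $v_j$ do not depend on the marks, and their average is $\alpha$. The leaked mass at $j$ is $\gamma H\sum_xq(x)z_{xj}$, and the gates have total mass at most $\kappa$. Hence
\begin{equation}\label{eq:u}
u_j=c\sum_{\text{gates }x}\frac{q(x)}\kappa\,\frac{z_{xj}}z\le c .
\end{equation}
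In particular, the total leaked mass is at most $c^3w$.

\smallskip\noindent\emph{The cost of covering a group.}
Fix $x$ and $j$. We bound from below the contributions of three disjoint sets of pairs to $D_2(p\|q)$, where $p$ belongs to a target.

The gate tree and the sink have $p$-mass at least $1-2\tau$, so they contribute at least $1-4\tau$.

At depth $i<\ell$ of the left tree, let $n_i=2^{i+1}$ and $M_i=\tau\gamma^{i+1}/H$. At depth $\ell$, let $n_\ell=m$ and $M_\ell=w$. For uniform $x_L$, the target puts mass $M_i/2$ on a uniformly random one of $n_i$ pairs at depth $i$. The total $q$-mass at that depth is $(1-\alpha)M_i$. By Jensen's inequality, for some $x_L$ the left tree contributes at least
\[
\frac F{1-\alpha},\qquad F:=\frac14\sum_{i=0}^\ell n_iM_i\in[f,2f].
\]
If the policy routes uniformly with actions $1,2$ and plays uniformly at the leaves, the contribution equals this value for every $x_L$.

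Finally, some action $a$ has $q(j,a)\le c^2w(v_j+u_j)/m$, and the corresponding target has $p(j,a)\ge c^2w/2$. Altogether, for every $j$ some target of group $x$ satisfies
\begin{equation}\label{eq:cost}
D_2(p\|q)\ge1-4\tau+F+f\Big(\alpha+\frac{c^2}{v_j+u_j}\Big).
\end{equation}

\smallskip\noindent\emph{The optimal radius.}
For group $x$, take a representative that copies its targets in the gate tree and at the sink. It is uniform in the left tree as above, and uniform at the right leaves. Using actions $1,2$ at the fork and inside the right tree, it arranges
\[
v_j=\xi c+\tfrac c2\,\ind\{(x,j)\text{ is marked}\}.
\]
A block has at most one mark, so $\xi c\le\alpha\le2\xi c$. Since $q(x)\ge\kappa-c^3w$, equation \eqref{eq:u} gives $v_j+u_j\ge c$ for all $j$. For any target of the group, the contributions to $D_2(p\|q)$ are as follows.
\begin{itemize}
\item The gate tree, where $p=q$, contributes at most $1/2$. The sink contributes at most $1/2+O(\tau)$.
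\item The fork contributes $O(\tau/\alpha)=O(\xi c)$.
\item The left tree contributes $F/(1-\alpha)=F+O(\xi c)$.
\item At depth $i<\ell$ of the right tree, the target's pair has $p=c^2M_i/2$ and $q\ge\xi c^3M_i/n_i$. These depths contribute $O(c\tau J/(\xi H))=O(\xi c)$ in total.
\item The target's right leaf has $p\le c^2w(1/2+c/J)$ and $q\ge c^3w/m$ at its action. It contributes at most $fc(1+2c/J)^2=fc+O(\xi c)$.
\item The other right leaves have $p\le q$ and contribute at most $c^3w$.
\end{itemize}
Since $\eps=\xi c$, we conclude that
\begin{equation}\label{eq:opt}
(1+\eps)\sigma^*_K(P)\le1+F+fc+O(\xi c).
\end{equation}
For small $\xi$ this is at most $1+3f$.

\smallskip\noindent\emph{Reduction to the game.}
Suppose the learner succeeds. A policy that covers a target of group $x$ is within total variation $\sqrt{3f}/2\le0.01$ of it, and hence has $q(x)\ge0.9\kappa$. Its mass at $x$ can only increase if all leaks are removed. In the model without leaks, a policy has mass at least $0.9\kappa$ at no more than one gate. There are $m$ policies and $m$ gates, so each gate has exactly one such policy. That policy covers the whole group, and it can be identified without knowing the marks.

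Compare \eqref{eq:cost} and \eqref{eq:opt} for this policy. We fix $\xi$ small enough that the comparison gives
\begin{equation}\label{eq:key}
\alpha+\frac{c^2}{v_j+u_j}\le1.001\,c\qquad\text{for all }j.
\end{equation}
Some $j$ has $v_j\le\alpha$, and $u_j\le c$. So \eqref{eq:key} implies $\alpha^2/(\alpha+c)\le0.001c$, and therefore $\alpha\le c/16$.

Place $(x,j)$ in $\mathcal O$ when $v_j\le c/4$. By Markov's inequality, at most $J/4$ cells of each block are omitted. A marked cell has $u_j\le0.55c$, by \eqref{eq:u} and $q(x)\ge0.9\kappa$. If it belonged to $\mathcal O$, the left side of \eqref{eq:key} would be at least $1.25c$. Thus $\mathcal O$ wins the game whenever the learner succeeds.

The expected number of probes is at most $NJz$. Lemma~\ref{l:game}, with $n=m$ and $B=J$, gives
\[
N\ge\frac{m\ln(m/(128\delta))}{64\,z\ln2}.
\]
With $\xi$ now fixed, $m=\Omega(SA)$ and $1/z=\Omega(HS^2A/\eps^3)$. This proves the theorem.
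\end{proof}

\section{Conclusion}

We determined the sample complexity of the estimation problem of Molaei et al., and of the compression problem that motivates it, up to universal constants in the ranges of Theorems~\ref{t:estlow} and~\ref{t:complow}. The two problems have different costs. At a fixed small accuracy, and up to logarithms, $S^2AH$ samples estimate the distributions of all policies in R\'enyi divergence, while a near-optimal compression can require $S^3A^2H$. Without memory in the representatives, the cost of compression can be exponential.

Our compression rate is a worst case over $K$ and $\Theta$, and its dependence on $K$ remains open. So do the exact rates for compression with $\eps<(SA)^{-1/2}$, for estimation with large $\sigma_2$, and for horizons shorter than order $\ln S$. The computational cost of the oracle is a separate question, since finding an optimal compression is NP-hard even in a known model \cite{mutti}.

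\end{document}
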